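# QUADRATIC CONVERGENCE WITH A FIXED PENALTY PARAMETER IN DEGENERATE SUBANALYTIC CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

*An algorithm is presented which uses only the subproblems of the proximal point algorithm, with the parameter held fixed. For convex programs with globally subanalytic data, semialgebraic data in particular, it converges quadratically from almost every starting point whenever a solution of the kind sought exists. No second-order condition, strict complementarity, uniqueness or error bound is assumed. Each cycle eventually takes a fixed number of subproblems and real arithmetic operations, so that accuracy $\epsilon$ costs $O(\log\log(1/\epsilon))$ of them, with constants depending on the problem. If the optimal value is finite and there is no duality gap, the same count holds for the errors in objective and constraints even when no multipliers exist. The result fails for $C^\infty$ data.*

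## 1. Introduction

We are concerned with the convex program

$$\text{minimize } f_0(x) \text{ subject to } x\in C,\quad f_i(x)\le 0\ \ (i=1,\dots,m). \tag{P}$$

Here $C\subset R^n$ is nonempty, closed and convex, and the functions $f_i:C\to R$ are convex and lower semicontinuous. The dual problem is

$$\text{maximize } g(y)=\inf_{x\in C}\Big\{f_0(x)+\sum_{i=1}^m y_if_i(x)\Big\}\text{ subject to } y\ge0. \tag{D}$$

For $c>0$ the augmented Lagrangian can be written as

$$L(x,y,c)=f_0(x)+\frac{|Y(x,y,c)|^2-|y|^2}{2c},\qquad Y_i(x,y,c)=\max\{0,\,y_i+cf_i(x)\}. \tag{1.1}$$

Rockafellar [1] attached to (P) three monotone operators $T_f$, $T_g$ and $T_l$. Their zeros are the primal solutions, the dual solutions and the saddle points of the Lagrangian. Iterating the mapping $P_c=(I+cT)^{-1}$ gives, in the three cases, proximal minimization, the method of multipliers and the proximal method of multipliers. Using [2], he proved linear convergence when $T^{-1}$ is Lipschitz continuous at the origin, and superlinear convergence when in addition $c\to\infty$.

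Fast convergence thus rests on a regularity condition that can seldom be checked. Superlinear convergence also requires subproblems that become ill conditioned. The condition has since been weakened to error bounds allowing multiple solutions [3], [4], and for many conic programs it follows from strict complementarity [5]. But it cannot simply be dropped: for $f_0(x)=x^4$, the error in proximal minimization with fixed $c$ is of order $k^{-1/2}$. Under the Hölder error bounds which semialgebraic problems always satisfy, the known rates are powers of $1/k$ [6], [7].

We show that for a large class of problems neither regularity nor growth of $c$ is needed, provided the results of the subproblems are combined differently. Throughout, *subanalytic* means globally subanalytic, and (P) is called subanalytic if $C$ and the graphs of the $f_i$ are. This covers every semialgebraic program, hence every semidefinite program. It also covers every program in which $C$ is compact and semialgebraic and the $f_i$ are real analytic near $C$.

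Our method, the *squaring algorithm*, sees the problem only through approximate values of $P_c$ for one fixed $c$. Suppose (P) is subanalytic and the operator in question has a zero. Then from almost every starting point the algorithm converges quadratically to the nearest zero, and the number of subproblems per cycle is eventually constant. For $T_l$ even the existence of a zero can be dispensed with. A finite optimal value without duality gap is enough to bring the errors in objective and constraints below $\epsilon$ with $O(\log\log(1/\epsilon))$ subproblems. For semidefinite programs with a complementary pair of solutions, the subproblems can be replaced by projections.

These statements are asymptotic. The cost of a cycle and the time at which the fast rate sets in depend on the problem and may be very large. Arithmetic is taken to be exact, and the number of digits required of the subproblems eventually doubles with each cycle, as in Newton's method.

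The starting point is the remark in [1, §2] that most perturbations of a convex program should be regular. Although this says nothing directly about a given degenerate problem, it suggests approaching that problem through regular ones. The points $P_{c/t}(a)$, $t\downarrow0$, do this for almost every $a$. Near each of them Newton's method works, though perhaps only within a radius $t^\mu$ with $\mu$ unknown. The path also has an expansion in unknown fractional powers of $t$. When it is sampled along a geometric progression, it therefore nearly satisfies a linear recurrence. We show that a recurrence fitted by least squares is accurate enough to pass from $t$ to $t^2$ and land within Newton's radius. None of the exponents has to be identified.

Several of these ideas have a history.

- Extrapolation along penalty and regularization paths is treated by Fiacco and McCormick [8] and Bach [9].
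- Fractional expansions of paths of fixed points were used by Bewley and Kohlberg [10].
- The generic choice of the starting point of a homotopy is due to Chow, Mallet-Paret and Yorke [11].
- Fitting a recurrence is Prony's device. Regularized fits appear in [12], and the commutation argument in our Proposition 3 is familiar from adaptive filtering [13].

Closest in spirit are the power series method of Morgan, Sommese and Wampler [14] for singular roots of analytic systems, and the interior point methods of Stoer, Wechs and Mizuno [15]. The latter converge superlinearly on degenerate linear complementarity problems, where the expansion is known to proceed in square roots. For the central path of a semidefinite program, Basu and Mohammad-Nezhad [16] compute a suitable root by symbolic means. Deflation restores quadratic convergence at isolated roots of explicit polynomial systems [17]. Renegar's elimination algorithm [18] has a $\log\log(1/\epsilon)$ dependence for any semialgebraic problem whose defining polynomials are given.

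Among methods that use only evaluations, superlinear convergence is known under Lipschitz error bounds or Hölder bounds with restricted exponent [19], [20], [21]. Nearly linear convergence is known under fourth-order growth [22]. We know of no earlier superlinear result that covers all subanalytic convex programs having solutions.

The path is studied in §2 and the algorithm in §3. The applications to (P) occupy §§4 and 5. In §6 we give a slower scheme which needs no linear algebra, and §7 shows in what respects the results cannot be improved.

## 2. The path of proximal points

The subanalytic sets include the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. We use only the following standard facts about them [23], [24].

**(S1)** A set defined from subanalytic sets by a first-order formula is subanalytic.

**(S2)** A subanalytic subset of $R$ is a finite union of points and intervals. The closure of a subanalytic set of measure zero has measure zero.

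**(S3)** A subanalytic mapping on $R^N$ is of class $C^2$ outside a closed set of measure zero.

**(S4)** A bounded subanalytic function on $(0,t_0)$ is, for small $t$, the sum of a convergent power series in $t^{1/q}$, for some positive integer $q$.

A *contraction family* is a family of mappings $E_t:R^N\to R^N$, $0<t\le 1/4$, such that $E_t$ has Lipschitz constant $1-t$ and $E_t(0)$ is bounded. It is subanalytic if $(t,z)\mapsto E_t(z)$ is. Given a point $a\in R^N$, called the *anchor*, put

$$H_t(z)=z-ta-E_t(z).$$

Then

$$t|z-z'|\le|H_t(z)-H_t(z')|\le2|z-z'|. \tag{2.1}$$

The mapping $H_t$ has a unique zero $z(t)$, and $tz(t)$ is bounded because $t|z(t)|\le|H_t(0)|$. The principal example is

$$E_t=(1-t)F,\qquad F:R^N\to R^N \text{ nonexpansive}. \tag{2.2}$$

**PROPOSITION 1.** *Consider the family* (2.2).

(a) *If $F=P_c=(I+cT)^{-1}$ with $T$ maximal monotone, then $F(z(t))=P_{c/t}(a)$.*

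(b) *Suppose $F$ has fixed points, and let $\bar z$ be the one nearest to $a$. Then $|z(t)-\bar z|\le|a-\bar z|$, and $z(t)\to\bar z$ as $t\downarrow0$. If $F$ is subanalytic and $a\ne\bar z$, there exist $\kappa>0$ and a rational $\alpha\in(0,1]$ with $|z(t)-\bar z|\sim\kappa t^\alpha$.*

PROOF. Let $p=F(z(t))$. Then $z(t)-p=t(a-p)$. In (a) this vector belongs to $cT(p)$, so $p=P_{c/t}(a)$.

In (b), the inequality follows from $|z(t)-\bar z|\le t|a-\bar z|+(1-t)|z(t)-\bar z|$, and the convergence is Browder's theorem [25]. Moreover

$$t|a-p|=|z(t)-F(z(t))|\le2|z(t)-\bar z|,$$

and $|a-p|\to|a-\bar z|>0$. Hence the expansion of $z(t)-\bar z$ given by (S4) has a leading exponent in $(0,1]$. ∎

The mapping $F$ need not be differentiable at $\bar z$, and $\bar z$ need not be an isolated fixed point. The next result says that the path nevertheless runs inside a region of smoothness whose width is a power of $t$.

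**PROPOSITION 2.** *For every subanalytic contraction family there is a closed set $\mathcal E\subset R^N$ of measure zero with the following property. If $a\notin\mathcal E$, there is an integer $\mu\ge1$ such that for all small $t$*

$$H_t \text{ is } C^2 \text{ with } \|D^2H_t\|\le t^{-\mu}\text{ on the ball } |z-z(t)|<t^\mu. \tag{2.3}$$

PROOF. Let $\Sigma_t$ be the set of points having no neighborhood on which $E_t$ is $C^2$. It is closed, and it has measure zero by (S3). The relation $z(t)\in\Sigma_t$ means that $a\in A_t(\Sigma_t)$, where $A_t=(I-E_t)/t$. As $A_t$ is Lipschitz continuous, $A_t(\Sigma_t)$ has measure zero.

Consider the set of anchors for which $z(t)\in\Sigma_t$ for all small $t$. It is subanalytic, and it is contained in $\bigcup_{j\ge4}A_{1/j}(\Sigma_{1/j})$. By (S2) its closure $\mathcal E$ has measure zero.

Let $a\notin\mathcal E$. The subanalytic set $\{t\mid z(t)\in\Sigma_t\}$ contains no interval $(0,t_0)$, so by (S2) it is disjoint from one. For $t$ in that interval, let $\rho(t)$ be the supremum of the numbers $\rho\in(0,1]$ such that $E_t$ is $C^2$ with $\|D^2E_t\|\le1/\rho$ on the open ball of radius $\rho$ about $z(t)$. This function is positive, bounded and subanalytic. By (S4) there is a $\mu$ with $\rho(t)>t^\mu$ for small $t$, which gives (2.3). ∎

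Anchors in $\mathcal E$ will be called *exceptional*.

## 3. The squaring algorithm

An *evaluation with tolerance $\sigma$* produces, for given $t$ and $z$, a vector within distance $\sigma$ of $E_t(z)$, and hence a vector within distance $\sigma$ of $H_t(z)$. This is the only access to the problem that the algorithm has.

Its state consists of a number $\tau\in(0,1/4]$, an integer $b\ge3$ called the *level*, and a table. Write

$$r=b^2,\qquad\theta=\tau^{3r},\qquad\delta=\theta^{\,b}. \tag{3.1}$$

A *table for $(\tau,b)$* is a list of points $\zeta_i$, $r<i\le3r$, satisfying

$$|H_{\tau^i}(\zeta_i)|\le\delta. \tag{3.2}$$

A table can always be built directly. For each $t=\tau^i$, iterate $\zeta\leftarrow\zeta-H_t(\zeta)$ with tolerance $\delta^3$ until the computed value of $|H_t(\zeta)|$ is at most $\delta/2$. This test implies (3.2). It is eventually met, since the limit superior of $|\zeta-z(t)|$ is at most $\delta^3/t\le\delta^2$. We call this procedure *restoration*. It is slow, and we must prove that it is used only finitely often.

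Start with $\tau=1/4$, $b=3$ and a table obtained by restoration. One *cycle* consists of the following steps.

**Step 1 (fit).** Put $\hat u_i=\tau^i\zeta_i$ for $r<i\le3r$. Find the vector $p\in R^r$ minimizing

$$\sum_{i=2r+1}^{3r}\Big|\hat u_i-\sum_{j=1}^rp_j\hat u_{i-j}\Big|^2+\delta^2|p|^2. \tag{3.3}$$

**Step 2 (predict).** For $i=3r+1,\dots,6r$ in turn, put $\hat u_i=\sum_{j=1}^rp_j\hat u_{i-j}$.

**Step 3 (correct).** For each $i$ with $r<i\le3r$, let $t=\tau^{2i}$ and $\zeta=\hat u_{2i}/t$. Use tolerance $\delta^3$. Form the matrix $J$ with columns $[H_t(\zeta+\delta e_l)-H_t(\zeta)]/\delta$, where $e_1,\dots,e_N$ are the coordinate vectors. Replace $\zeta$ by $\zeta-J^{-1}H_t(\zeta)$ twice, with the same $J$. Call the result $\zeta_i'$, and evaluate $H_t(\zeta_i')$.

**Step 4 (test).** The cycle *succeeds* if all the matrices $J$ were nonsingular and all the computed values $|H_t(\zeta_i')|$ are at most $\delta^2/2$. The points $\zeta_i'$ then form a table for $(\tau^2,b)$, which becomes the new state. Otherwise the cycle *fails*, and a table for $(\tau^2,b+1)$ is obtained by restoration.

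After $k$ cycles, let $t_k$ be the current value of $\theta$, and let $z^k$ be the last point of the current table. By (2.1) and (3.2),

$$t_k\le4^{-2^k},\qquad|H_{t_k}(z^k)|\le t_k^3,\qquad|z^k-z(t_k)|\le t_k^2. \tag{3.4}$$

The least squares problem (3.3) is in general extremely ill conditioned, and $p$ need not be close to the coefficients of any given recurrence for the path. This does not spoil the prediction.

**PROPOSITION 3.** *Let vectors $u_i$, $r<i\le6r$, and numbers $\pi_1,\dots,\pi_r$ satisfy*

$$\sum_j|\pi_j|\le2,\qquad\Big|u_i-\sum_j\pi_ju_{i-j}\Big|\le\delta\quad(2r<i\le6r). \tag{3.5}$$

*If $|\hat u_i-u_i|\le\delta$ for $r<i\le3r$, then Steps 1 and 2 give*

$$|\hat u_i-u_i|\le(38r)^{3r}\delta\qquad(r<i\le6r).$$

PROOF. At $p=\pi$ the expression (3.3) is at most $r(4\delta)^2+4\delta^2\le20r\delta^2$. The minimizer therefore has $\sum_j|p_j|\le5r$, and each of its residuals in (3.3) has norm at most $5r\delta$. For $2r<i\le6r$ put

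$$v_i=u_i-\sum_j\pi_ju_{i-j},\qquad w_i=u_i-\sum_jp_ju_{i-j}.$$

For $2r<i\le3r$ we have $|w_i|\le5r\delta+(1+5r)\delta\le11r\delta$. Since difference operators with constant coefficients commute,

$$w_i-\sum_j\pi_jw_{i-j}=v_i-\sum_jp_jv_{i-j}\qquad(i>3r).$$

The right side has norm at most $6r\delta$. By induction, $|w_{3r+l}|\le11r\,3^l\delta$.

The errors $d_i=u_i-\hat u_i$ satisfy $d_i=w_i+\sum_jp_jd_{i-j}$ for $i>3r$. For $l\ge1$ we have

$$11r\,3^l+5r(38r)^{l-1}\le(38r)^l,$$

so a second induction gives $|d_{3r+l}|\le(38r)^l\delta$. ∎

**PROPOSITION 4.** *Let the family be subanalytic and the anchor nonexceptional. There exist $b_0$ and $\tau_0>0$ such that every cycle starting from a table with $b\ge b_0$ and $\tau\le\tau_0$ succeeds.*

PROOF. By (S4) there are an integer $q\ge1$ and a number $M\ge1$ such that for small $t$

$$tz(t)=\sum_{l\ge0}a_lt^{l/q},\qquad|a_l|\le M^{l+1}. \tag{3.6}$$

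Choose $\tau_0$ so that (2.3) and (3.6) hold for $t\le\tau_0$, and so that $\tau_0^{1/q}\le1/(6M^2)$. This choice does not involve $b$. Choose $b_0$ so that $b\ge b_0$ implies

$$b\ge3q,\qquad b\ge200\mu,\qquad2+\log_4(38b^2)\le b/4. \tag{3.7}$$

Since $\delta\le4^{-3b^3}$, we may also assume, by enlarging $b_0$, that $\delta$ is smaller than any prescribed positive number depending only on $N$.

We first estimate the prediction. Let $\lambda=\tau^{1/q}$ and

$$u_i=\tau^iz(\tau^i)=\sum_{l\ge0}a_l(\lambda^l)^i.$$

By (2.1) and (3.2), $|\hat u_i-u_i|\le\delta$ for $r<i\le3r$. Define $\pi$ by

$$X^r-\sum_{j=1}^r\pi_jX^{r-j}=\prod_{l=0}^{r-1}(X-\lambda^l).$$

Because $\lambda\le1/6$, we have $\sum_j|\pi_j|=\prod_{l<r}(1+\lambda^l)-1\le2e^{1/5}-1<2$. The terms of $u_i$ with $l<r$ satisfy the recurrence with coefficients $\pi$ exactly. For $i>r$, the sum of the remaining terms has norm at most

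$$\sum_{l\ge r}M(M\lambda^{r+1})^l\le2M(M\lambda)^r\lambda^{r^2}\le\tfrac13\lambda^{r^2}.$$

Now $\lambda^{r^2}=\theta^{\,b^2/(3q)}\le\delta$, so (3.5) holds.

Every value of $t$ in Step 3 is at least $\theta^2$, and $\theta\le4^{-3r}$. Proposition 3 and (3.7) therefore show that the initial point $\zeta$ in Step 3 satisfies

$$|\zeta-z(t)|\le(38r)^{3r}\theta^{-2}\delta\le\theta^{\,b-2-\log_4(38r)}\le\delta^{3/4}. \tag{3.8}$$

We turn to the correction. By (3.7), $t\ge t^\mu\ge\theta^{2\mu}\ge\delta^{0.01}$. Hence $H_t$ is $C^2$ on the ball of radius $2\delta^{3/4}$ about $z(t)$. On that ball, (2.3) and (2.1) give

$$\|D^2H_t\|\le\delta^{-0.01},\qquad\|(DH_t)^{-1}\|\le1/t\le\delta^{-0.01}.$$

The ball contains all the points used in forming $J$. Thus, whenever $|z-z(t)|\le\delta^{3/4}$,

$$\|J-DH_t(z)\|\le\sqrt N(\delta^{0.99}+2\delta^2)+2\delta^{0.74}\le\delta^{0.7}.$$

In particular $J$ is nonsingular, with $\|J^{-1}\|\le2\delta^{-0.01}$.

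Let $\zeta$ be any point at distance $e\le\delta^{3/4}$ from $z(t)$. Writing $H_t(\zeta)$ as an integral of $DH_t$ along the segment from $z(t)$ to $\zeta$, we see that one correction leaves an error of at most

$$2\delta^{-0.01}(\delta^{0.7}e+\delta^3)\le\delta^{2/3}e+\delta^{5/2}.$$

Starting from (3.8), two corrections leave an error of at most $\delta^{25/12}+2\delta^{5/2}\le\delta^2/8$. By (2.1), the computed residual is at most $\delta^2/4+\delta^3\le\delta^2/2$. ∎

**THEOREM 1.** *Let the squaring algorithm be applied to a subanalytic contraction family with a nonexceptional anchor. Then only finitely many cycles fail. From some cycle on, $r$ is constant, $t_{k+1}=t_k^2$, and each cycle takes $2r(N+3)$ evaluations and $O(rN^3+r^2N+r^3)$ arithmetic operations.*

*Consequently any quantity that is $O(t_k^\alpha)$ for some $\alpha>0$ is brought below $\epsilon$ by $O(\log\log(1/\epsilon))$ evaluations and arithmetic operations in all. The constants depend on the family, the anchor and the quantity.*

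PROOF. The number $\tau$ is squared in every cycle, and $b$ increases at every failure. If there were infinitely many failures, we would eventually have $b\ge b_0$ and $\tau\le\tau_0$. Proposition 4 would then exclude any further failure, a contradiction.

Step 3 treats $2r$ points, each with $N+3$ evaluations and one matrix factorization. Steps 1 and 2 take $O(r^2N+r^3)$ operations by way of the normal equations. The last assertion follows from $t_k\le4^{-2^k}$. ∎

**THEOREM 2.** *Let $F$ be nonexpansive with a fixed point, and let the squaring algorithm be applied to* (2.2). *Then $z^k$ converges to the fixed point $\bar z$ nearest to $a$.*

*If $F$ is subanalytic and $a$ is nonexceptional, the conclusions of Theorem 1 hold, and $|z^k-\bar z|=O(t_k^\alpha)$ for some $\alpha\in(0,1]$. If also $a\ne\bar z$, then*

$$\lim_{k\to\infty}\frac{|z^{k+1}-\bar z|}{|z^k-\bar z|^2}\ \text{ exists and is finite.} \tag{3.9}$$

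PROOF. Convergence follows from (3.4) and Proposition 1(b). If $a=\bar z$, then $z(t)=\bar z$ and (3.4) gives the estimate. Otherwise $|z^k-\bar z|\sim\kappa t_k^\alpha$, because $\alpha\le1$ and $|z^k-z(t_k)|\le t_k^2$. As $t_{k+1}=t_k^2$ eventually, the limit in (3.9) is $1/\kappa$. ∎

REMARK 1. The exceptional set can be avoided without any random choice. Fix a sequence in which every rational point of $R^N$ occurs infinitely often. At each failure, take the next term as the anchor before restoring.

Some rational point lies outside the closed null set $\mathcal E$. If there were infinitely many failures, this point would at some time be taken up with $b\ge b_0$ and $\tau\le\tau_0$, and no failure could follow. So the failures are finite in number for *every* subanalytic family. Nothing else in Theorems 1 and 2 uses the assumption on the anchor, so their conclusions hold for the last anchor adopted.

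REMARK 2. The threshold $b_0$ depends only on $N$, $q$ and $\mu$. Suppose $F$ ranges over a semialgebraic family of mappings, such as the one arising from all semidefinite programs of a given size. Then the coordinates of $tz(t)$ and the function $\rho(t)$ of Proposition 2 range over semialgebraic families. Each therefore satisfies a nontrivial polynomial equation in two variables whose degree is at most a constant $D$. By the Newton polygon one can take $q=D!$ and $\mu=D+1$.

If $b$ is set at the corresponding $b_0$ and never increased, Proposition 4 still leaves only finitely many failures. The eventual cost of a cycle is then the same throughout the family.

## 4. Primal and dual applications

Fix $c>0$. The operator $T_f$ is the subdifferential of the function equal to $f_0$ on the feasible set and $+\infty$ elsewhere. The operator $T_g$ is the subdifferential of the function equal to $-g$ on $R^m_+$ and $+\infty$ elsewhere. Each is maximal monotone when the function concerned is proper. If (P) is subanalytic, so are the two mappings $P_c$, by (S1).

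For $T_f$, an evaluation of $P_c(z)$ is a minimization of $f_0(x)+|x-z|^2/(2c)$ over the feasible set. For $T_g$, it is a minimization of the augmented Lagrangian. Indeed, by [1, Proposition 6], for $x\in C$ and $z\in R^m$,

$$L(x,z,c)-\inf_CL(\cdot,z,c)\le\frac{\sigma^2}{2c}\quad\Longrightarrow\quad|Y(x,z,c)-P_c(z)|\le\sigma. \tag{4.1}$$

We measure the quality of a point $x\in C$ relative to a number $V$ by

$$\operatorname{err}(x,V)=\max\{|f_0(x)-V|,\,f_1(x),\dots,f_m(x)\}.$$

**THEOREM 3.** *Let* (P) *be subanalytic, and let the squaring algorithm be applied to* (2.2) *with $F=P_c$ and a nonexceptional anchor $a$.*

(a) *Suppose $T=T_f$ and* (P) *has an optimal solution. Then the conclusions of Theorem 2 hold, $\bar z$ being the optimal solution nearest to $a$.*

(b) *Suppose $T=T_g$ and* (D) *attains a finite maximum $V$. Then the conclusions of Theorem 2 hold, $\bar z$ being the dual optimal solution nearest to $a$. If $x^k$ minimizes $L(\cdot,z^k,c)$ over $C$ to within $t_k^2/(2c)$, then also $\operatorname{err}(x^k,V)=O(t_k^\alpha)$.*

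*In both cases accuracy $\epsilon$ takes $O(\log\log(1/\epsilon))$ subproblems, all with the same $c$.*

PROOF. Only the estimate for $x^k$ goes beyond Theorems 1 and 2. Let $y^k=Y(x^k,z^k,c)$. By (4.1) and the nonexpansiveness of $P_c$, both $z^k$ and $y^k$ lie within $O(t_k^\alpha)$ of $\bar z$. Hence

$$f_i(x^k)\le(y_i^k-z_i^k)/c=O(t_k^\alpha)\qquad(i=1,\dots,m).$$

Since $\inf_CL(\cdot,z^k,c)\le V$ by [1, (4.17)], formula (1.1) gives

$$f_0(x^k)-V\le(t_k^2+|z^k|^2-|y^k|^2)/(2c)=O(t_k^\alpha).$$

Finally, $g(\bar z)=V$ gives $V-f_0(x^k)\le\sum_i\bar z_if_i(x^k)\le O(t_k^\alpha)$. ∎

## 5. Minimax applications

The operator $T_l$ on $R^{n+m}$ is always maximal monotone, and its mapping $P_c$ is subanalytic when (P) is. To evaluate $P_c$ at $z=(\xi,\eta)$, one minimizes the strongly convex function

$$\phi(x)=L(x,\eta,c)+|x-\xi|^2/(2c),$$

taken to be $+\infty$ outside $C$. The proof of [1, Proposition 8] shows that

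$$w\in\partial\phi(x)\quad\Longrightarrow\quad(x,Y(x,\eta,c))=P_c(\xi+cw,\eta). \tag{5.1}$$

The test $\operatorname{dist}(0,\partial\phi(x))\le\sigma/c$ therefore ensures tolerance $\sigma$.

Theorem 1 does not require the path to be bounded. This allows us to treat problems that have no multipliers.

**THEOREM 4.** *Let* (P) *be subanalytic, and suppose that $\inf(\mathrm P)=\sup(\mathrm D)=V$ is finite. Apply the squaring algorithm to* (2.2) *with $F=(I+cT_l)^{-1}$ and a nonexceptional anchor $a$. Let $(x^k,y^k)$ be obtained from $z^k$ as in* (5.1), *with $|cw|\le t_k^3$. Then the following hold for some $\alpha>0$.*

(a) $\operatorname{err}(x^k,V)=O(t_k^\alpha)$.

(b) *If the set of optimal solutions to* (P) *is nonempty and bounded, then $|x^k-\bar x|=O(t_k^\alpha)$ for some optimal solution $\bar x$.*

(c) *If the Lagrangian has a saddle point, the conclusions of Theorem 2 hold, $\bar z$ being the saddle point nearest to $a$.*

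*In each case accuracy $\epsilon$ takes $O(\log\log(1/\epsilon))$ subproblems, all strongly convex with the same modulus $1/c$.*

REMARK. Under the assumption in (b), the equation $\inf(\mathrm P)=\sup(\mathrm D)$ is automatic [26, Theorem 30.4]. Thus (b) needs no constraint qualification.

PROOF OF THEOREM 4. Write $t=t_k$. By (5.1), $(x^k,y^k)=F(z')$ with $|z'-z^k|\le t^3$. Hence $|H_t(z')|\le3t^3$ by (2.1) and (3.4). The point $z'$ lies exactly on the path of the anchor $a'=a+H_t(z')/t$, so Proposition 1(a) gives

$$(x^k,y^k)=P_{c/t_k}(a'),\qquad|a'-a|\le3t_k^2\le1. \tag{5.2}$$

Now consider any $a'=(\xi,\eta)$ with $|a'-a|\le1$. Let $s=t/c$ and $(x,y)=P_{1/s}(a')$. By (5.1), $x$ minimizes $L(\cdot,\eta,1/s)+s|\cdot-\xi|^2/2$ over $C$, and $y=Y(x,\eta,1/s)$.

Fix a feasible $\tilde x$ and a vector $\tilde y\ge0$ with $g(\tilde y)$ finite. Since $L(\tilde x,\eta,1/s)\le f_0(\tilde x)$, comparison of $x$ with $\tilde x$ gives

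$$f_0(x)+s|y|^2/2\le f_0(\tilde x)+O(s).$$

Also $f_i(x)\le s(y_i-\eta_i)$ for $i\ge1$, and therefore

$$f_0(x)\ge g(\tilde y)-s|\tilde y|(|y|+|\eta|).$$

Together these inequalities show that $s|y|^2$ stays bounded as $s\downarrow0$. Thus, uniformly in $a'$,

$$f_i(x)\le O(\sqrt s)\quad(i\ge1),\qquad g(\tilde y)-O(\sqrt s)\le f_0(x)\le f_0(\tilde x)+O(s).$$

Both $f_0(\tilde x)$ and $g(\tilde y)$ can be taken arbitrarily close to $V$. Hence the supremum of $\operatorname{err}(x,V)$ over $a'$ tends to $0$ with $t$. This supremum is a subanalytic function of $t$, so by (S4) it is $O(t^\alpha)$ for some $\alpha>0$. With (5.2), this proves (a).

In case (b), the set $\{x\in C\mid f_0(x)\le V+1,\ f_i(x)\le1\text{ for } i\ge1\}$ is bounded, because it has the same recession cone as the optimal set [26, §8]. The first component $x(t)$ of $P_{c/t}(a)$ lies in this set for small $t$. By (S4), $x(t)$ converges to a point $\bar x$ at the rate of a positive power of $t$. The limit is optimal by lower semicontinuity, and $|x^k-x(t_k)|\le3t_k^2$ by (5.2). This proves (b), after decreasing $\alpha$ if necessary.

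Part (c) is Theorem 2, and the count of subproblems comes from Theorem 1. ∎

So far we have counted minimizations. In two important cases no inner minimization is needed beyond a projection. Let $\Pi_S$ denote the projection on a closed convex set $S$.

**THEOREM 5.** *Let $K$ be a semialgebraic closed convex cone, for example the cone of positive semidefinite matrices, with dual cone $K^*$. Suppose that the problem of minimizing $d\cdot x$ subject to $Ax=h$, $x\in K$, has a complementary pair of solutions:*

$$Ax=h,\quad x\in K,\quad s\in K^*,\quad d-s\in\operatorname{range}A^T,\quad x\cdot s=0. \tag{5.3}$$

*Let $S=\{x\mid Ax=h\}$, and apply the squaring algorithm to* (2.2) *with a nonexceptional anchor and*

$$F(z)=z-\Pi_Kz+\Pi_S(2\Pi_Kz-z-d). \tag{5.4}$$

*Then the conclusions of Theorem 2 hold. The pair $(\Pi_Kz^k,\ \Pi_Kz^k-z^k)$ comes within $\epsilon$ of a fixed solution of* (5.3) *after $O(\log\log(1/\epsilon))$ projections on $K$ and arithmetic operations.*

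PROOF. The mapping (5.4) is the Douglas–Rachford mapping of the problem. It is nonexpansive [27] and semialgebraic. The formulas $x=\Pi_Kz$ and $s=x-z$ give a Lipschitz continuous bijection from points $z$ to orthogonal pairs $(x,s)\in K\times K^*$. The equation $F(z)=z$ reads $x=\Pi_S(x+s-d)$, which is equivalent to the remaining conditions in (5.3). Apply Theorem 2. ∎

**THEOREM 6.** *Let $C$ be compact and semialgebraic, and let the $f_i$ be real analytic near $C$. Suppose the Lagrangian has a saddle point whose multipliers are all less than a given number $B$. On $Z=C\times[0,B]^m$ define*

$$\Phi(x,y)=\gamma\Big(\nabla f_0(x)+\sum_iy_i\nabla f_i(x),\,-f_1(x),\dots,-f_m(x)\Big),$$

*where $\gamma>0$ is small enough that $\Phi$ is nonexpansive on $Z$. Then*

$$E_t(z)=(1-2t)\Pi_Zz-\sqrt t\,\Phi(\Pi_Zz)$$

*is a subanalytic contraction family. From any nonexceptional anchor, the squaring algorithm converges to a pair of optimal solutions to* (P) *and* (D). *It comes within $\epsilon$ of that pair after $O(\log\log(1/\epsilon))$ evaluations of the $f_i$ and their gradients, projections on $C$, and arithmetic operations.*

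PROOF. The family is subanalytic because $Z$ is compact and semialgebraic. Since $\Phi$ is monotone and nonexpansive on $Z$, the square of the Lipschitz constant of $E_t$ is at most $(1-2t)^2+t$. This does not exceed $(1-t)^2$ for $t\le1/4$. No square roots have to be extracted if one keeps track of $\sqrt\tau=2^{-2^k}$.

Let $T=\Phi+N_Z$, where $N_Z$ is the normal cone mapping, and let $p=\Pi_Zz(t)$. Then

$$z(t)-p=2t(a/2-p)-\sqrt t\,\Phi(p)\in N_Z(p).$$

Thus $p=(I+T/(2\sqrt t))^{-1}(a/2)$, and $z(t)-p\to0$. The operator $T$ is maximal monotone and has a zero. By Proposition 1, $p$ converges to a zero $(\bar x,\bar y)$ of $T$, and hence so does $z(t)$. By (S4) and (3.4), $|z^k-(\bar x,\bar y)|=O(t_k^\alpha)$ for some $\alpha>0$, so Theorem 1 gives the count.

It remains to identify the limit. It is a saddle point of the Lagrangian relative to $Z$. The set $Z$ also contains a true saddle point $(x^*,y^*)$, so the saddle value is $V=\min(\mathrm P)$. Hence $g(\bar y)=V$, and

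$$f_0(\bar x)+B\sum_i\max\{0,f_i(\bar x)\}=V\le f_0(\bar x)+\sum_iy_i^*f_i(\bar x).$$

As $0\le y_i^*<B$, the point $\bar x$ is feasible and $f_0(\bar x)=V$. ∎

## 6. Extrapolation with fixed coefficients

In large problems the matrices of Step 3 may be out of reach. The expansion of the path can still be exploited by classical Richardson extrapolation (compare [8], [9], [14]). The resulting scheme is no longer superlinear, but it converges faster than every power of the number of evaluations.

For an integer $\nu\ge3$, let $q$ be the largest factorial with $8^{q-1}\le\log\nu$. For $j=0,\dots,\nu$ put

$$s_j=\frac{\nu+j}{8\nu},\qquad\omega_j=\prod_{0\le i\le\nu,\ i\ne j}\frac{\nu+i}{i-j}.$$

Let $\zeta_j$ be the result of $3\nu8^q$ exact iterations of

$$\zeta\leftarrow s_j^q\,a+(1-s_j^q)F(\zeta),$$

starting from $a$. Put $z^{(\nu)}=\sum_j\omega_j\zeta_j$. All the coefficients are independent of $F$ and $N$. Only the anchor, the current iterate and a running sum have to be stored.

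**THEOREM 7.** *Let $F$ be a subanalytic nonexpansive mapping with a fixed point. Let $a$ be any anchor, and let $\bar z$ be the fixed point nearest to $a$. Then $z^{(\nu)}$ takes at most $24\nu(\nu+1)\log\nu$ evaluations of $F$, and*

$$|z^{(\nu)}-\bar z|=O(2^{-\nu})\qquad(\nu\to\infty).$$

*Thus accuracy $\epsilon$ is reached with $O(\log^2(1/\epsilon)\log\log(1/\epsilon))$ evaluations as $\epsilon\downarrow0$.*

PROOF. By Proposition 1 and (S4), there exist $q_0$ and $t_0>0$ such that $z(t)=\sum_lz_lt^{l/q_0}$ for $t\le t_0$, with $z_0=\bar z$ and $M=\sum_l|z_l|t_0^{l/q_0}<\infty$.

For large $\nu$, the integer $q$ is a multiple of $q_0$, and $(3/4)^q<t_0$. The function $\varphi(s)=\sum_lz_ls^{lq/q_0}$ is then holomorphic near the disk $|s|\le3/4$ and bounded by $M$ on that disk. It satisfies $\varphi(0)=\bar z$ and $\varphi(s_j)=z(s_j^q)$.

The $\omega_j$ are the Lagrange weights for extrapolation from the nodes $s_j\in[1/8,1/4]$ to $0$. Hermite's remainder formula gives

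$$\Big|\bar z-\sum_j\omega_jz(s_j^q)\Big|=\Big|\frac1{2\pi i}\oint_{|s|=3/4}\frac{\varphi(s)}s\prod_{j=0}^\nu\frac{s_j}{s_j-s}\,ds\Big|\le M2^{-\nu-1}.$$

Next, $|\omega_j|\le\binom{2\nu}\nu\binom\nu j$, so $\sum_j|\omega_j|\le8^\nu$. Since $s_j^q\ge8^{-q}$, the contraction property and Proposition 1(b) give

$$|\zeta_j-z(s_j^q)|\le2e^{-3\nu}|a-\bar z|.$$

As $8e^{-3}<1/2$, the total error is at most $(M+2|a-\bar z|)2^{-\nu}$. The number of evaluations is $3\nu(\nu+1)8^q$, and $8^q\le8\log\nu$. ∎

Theorem 7 applies to the three mappings $P_c$ of §§4 and 5 whenever they have fixed points, and to (5.4).

## 7. Limits of the results

Simple examples show that subanalyticity cannot be replaced by smoothness, that the onset of fast convergence must depend on the problem, and that the order $\log\log(1/\epsilon)$ is the best possible. The arguments are of a classical kind; compare [28] and [29].

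Take $n=1$, $m=0$, $C=R$ and $c=1$, and let $F=(I+\partial f_0)^{-1}$. By a *deterministic method* we mean a rule generating points $\xi_1,\xi_2,\dots$, each determined by the exact values of $F$ at the preceding ones. Trial points and proposed solutions are listed together.

**PROPOSITION 5.** (a) *For every deterministic method there is a convex $f_0\in C^\infty(R)$ with a unique minimizer $\bar x$ such that $|\xi_k-\bar x|\ge5^{-k}/2$ for all $k$.*

(b) *For every deterministic method and every $k$ there is a function $f_0(x)=\beta|x-\bar x|$, with $\beta>0$ and $\bar x\in[0,1]$, such that $|\xi_j-\bar x|\ge5^{-k}/2$ for all $j\le k$.*

(c) *There is a semialgebraic convex $f_0$ with the following property. Any computation that starts from a fixed finite set of rational constants, and uses arithmetic operations, comparisons and exact evaluations of $F$, needs at least $\log_2\log_2(1/\epsilon)-O(1)$ steps to approximate the minimizer within $\epsilon$.*

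PROOF. If $G$ is nondecreasing with Lipschitz constant $1/2$, then $F=I-G$ corresponds to a convex function with derivative $F^{-1}-I$. Its minimizers are the zeros of $G$, and it is $C^\infty$ if $G$ is.

(a) Let $\beta_k=\beta2^{-k^2}$ and $I_0=[0,1]$. Put $G=-\beta_0$ to the left of $I_0$ and $G=\beta_0$ to the right. Given $I_{k-1}$ and $\xi_k$, divide $I_{k-1}$ into five equal parts. Let $I_k$ be the second or the fourth, whichever is farther from $\xi_k$. Then $\operatorname{dist}(\xi_k,I_k)\ge5^{-k}/2$.

Extend $G$ over the two components of $I_{k-1}\setminus I_k$ so that it rises from $-\beta_{k-1}$ to $-\beta_k$ on the left, and from $\beta_k$ to $\beta_{k-1}$ on the right. Use rescaled copies of one smooth monotone step whose derivatives all vanish at its ends. This determines $F(\xi_k)$, and hence $\xi_{k+1}$.

The intervals shrink to a point $\bar x$, where we put $G(\bar x)=0$. On $I_{k-1}\setminus I_k$ the derivative of order $l$ is $O(5^{kl}\beta_k)$, which tends to $0$ as $k\to\infty$. Thus $G$ is $C^\infty$, and $G'\le1/2$ if $\beta$ is a sufficiently small absolute constant.

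(b) Let $\beta=5^{-k}/2$ and choose the intervals in the same way. Answer $F(\xi_j)=\xi_j+\beta$ if $\xi_j$ lies to the left of $I_j$, and $F(\xi_j)=\xi_j-\beta$ otherwise. For $j\le k$ these answers are correct for every $\bar x\in I_k$.

(c) Let $G(z)=((\Pi_{[0,2]}z)^2-2)/8$. The corresponding function is given by

$$f_0(F(z))=\int_0^zG-\tfrac12G(z)^2.$$

It is semialgebraic, and its minimizer is $\sqrt2$. Define the height of a reduced fraction $u/v$ to be $\max\{|u|,|v|\}$. From numbers of height at most $h$, one step produces a rational number of height at most $11h^2$. After $j$ steps, all heights are therefore at most $(11h_0)^{2^j}$, where $h_0$ bounds the heights of the constants. A rational number of height at most $h$ differs from $\sqrt2$ by at least $1/(3h^2)$, and the assertion follows. ∎

## 8. Concluding comments

Affine equality constraints can be written as pairs of inequalities, since the Slater condition has not been used anywhere. Theorems 2 and 7 apply to any subanalytic nonexpansive mapping with a fixed point. They therefore cover subanalytic monotone inclusions and minimax problems that have solutions, along with splitting methods whose iteration is such a mapping.

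We have not tried to economize. The relation $r=b^2$ serves only to make the order of the recurrence outgrow the precision demanded of it. Restoration can be carried out by any procedure that achieves (3.2). We make no claim about performance in floating-point arithmetic, where the growth of the weights in §6 would be a serious matter.

Two questions remain open. The first is how the smallest adequate level $b$ for a semidefinite program is related to familiar measures of degeneracy, such as the singularity degree. The second concerns problems involving entropy or the exponential cone, which are not globally subanalytic. Their paths may contain negative powers of $\log(1/t)$, and then the approximation by a recurrence in Proposition 4 breaks down. Proposition 5 does not rule out a superlinear method for that class.
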